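\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{Multi-Kernel Polar Codes: A Rank Criterion for Polarization with Kernels of Any Size and Non-Identical Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Kronecker products of invertible binary kernels $T_1,T_2,\dots$ of arbitrary sizes $l_1,l_2,\dots$, used with uniform inputs on independent binary-input channels that may all be different. Let $\rho(T)$ be the rank distance from $T$ to the nearest non-polarizing kernel, and let $\Theta_m=\sum_{k\le m}\rho(T_k)/l_k$. We prove that, for any fixed threshold, the unpolarized fraction after $m$ levels is $O(\Theta_m^{-1/2})$, uniformly over kernels, sizes and channels. Conversely, if $\Theta_m$ stays bounded, almost no erasure, binary symmetric or Gaussian channel is polarized. We also show that, for $\beta<1/2$ and $\Theta_m\to\infty$, a fraction of synthetic channels approaching the average symmetric capacity has error probability at most $2^{-2^{\Theta_m^\beta}}$. For polarizing kernels of bounded size, both exponents $1/2$ are optimal in the worst case over the channels.
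\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} rest on the fact that the Kronecker powers of $F=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ turn copies of a binary-input channel into channels that are mostly almost perfect or almost useless. Korada, \c{S}a\c{s}o\u{g}lu and Urbanke \cite{ksu} showed that an invertible binary kernel has this property unless a permutation of its columns makes it upper triangular. We call these exceptional kernels \emph{trivial}. B{\l}asiok \emph{et al.}~\cite{bgnrs} later proved that each fixed non-trivial kernel polarizes symmetric channels polynomially fast.

Multi-kernel polar codes \cite{gabry} may change the kernel from one level to the next. Benammar, Bioglio, Gabry and Land \cite{bbgl} proved that they polarize if every branch of every step changes the capacity $I$ by at least $I^\alpha(1-I)^\beta$. They examined this hypothesis for $F$ and for one kernel of size $3$, and gave the error exponent for a finite set of kernels. The one-step estimates of \cite{bgnrs} apply to any finite set of non-trivial kernels, but their constants depend on the kernels. This matters when the sizes grow, because a product of non-trivial kernels may then fail to polarize. These works also assume identical channels. For non-identical channels, Alsan and Telatar \cite{at} proved polarization under the kernel $F$. Mahdavifar \cite{mahdavifar} obtained capacity-achieving codes by changing that transform, with channel-dependent permutations and skipped operations.

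In this paper, we allow arbitrary kernels and arbitrary independent channels together, and we leave the transform unchanged. Let $\rho(T)$ be the least rank of a correction that makes $T$ trivial. We show that polarization is decided by the series $\sum_k\rho(T_k)/l_k$, where $l_k$ is the size of $T_k$. If it diverges, all sequences of independent binary-input channels polarize, with a finite-length bound whose constant is absolute (Theorem~\ref{th:main}). If it converges, almost no member of a family ordered by degradation is polarized, even when all channel uses are identical (Theorem~\ref{th:converse}). The partial sums also bound the error probability (Theorem~\ref{th:rate}). In particular, any non-trivial kernels of sizes $O(k/\log^2k)$ achieve the average symmetric capacity of any such sequence of channels, when the channels are known to the code designer.

The proof has two main parts, neither of which loses a factor depending on the size. First, a kernel that nearly permutes erasure patterns is close in rank to a trivial kernel. Second, every other kernel moves capacity in a direction that does not depend on the channels. The second part uses an orthogonal decomposition of a posterior in the noise variables. Related uses of such decompositions, and of the amplification of a weak decoder, appear in the work of Reeves and Pfister \cite{rp} and of Abbe and Sandon \cite{as} on Reed--Muller codes. Measuring progress by the sum of squared capacities follows \cite{at}.

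Section II sets up the model and the construction. Section III proves the criterion and gives examples, and Section IV treats the error probability. Three lemmas on a single kernel are proved in the appendices.

\section{Model and code construction}
This section fixes the notation and describes the polarization tree for non-identical channels. Logarithms are in base $2$, $h_2$ is the binary entropy function, and $[a:b]=\{a,\dots,b\}$.

\subsection{Channel model}
All channels have a uniform binary input. We write $I(W)$ for the symmetric capacity of $W$, called capacity below, and $P_e(W)$ for the error probability of the maximum a posteriori guess of the input. Let $\nu$ be the indicator that this guess is wrong, and let $P\in[0,\frac12]$ be the probability of $\nu=1$ given the output. Then
\begin{equation}\label{eq:basic}
I(W)=1-\E h_2(P),\quad P_e(W)=\E P\le\frac{1-I(W)}{2}.
\end{equation}
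We will use the elementary bounds
\begin{equation}\label{eq:h2}
4p(1-p)\le h_2(p)\le 2p\log(1/p),\quad 0\le p\le\tfrac12 .
\end{equation}

\subsection{Synthetic channels}
A \emph{kernel} of size $l\ge2$ is an invertible $l\times l$ matrix $T$ over $\mathbb F_2$. Let $U$ be uniform on $\mathbb F_2^l$, let $X=UT$, and send each $X_s$ through a channel $W_s$ with output $Y_s$, independently. The $i$-th \emph{synthetic channel} $W_i'$ has input $U_i$ and output $(Y,U_1^{i-1})$. By the chain rule,
\begin{equation}\label{eq:cons}
\sum_{i=1}^l I(W_i')=\sum_{s=1}^l I(W_s).
\end{equation}
Degrading the $W_s$ degrades every $W_i'$.

Let $Q_i$ be the posterior probability of the true value of $U_i$ given $(Y,U_1^{i-1})$. Let $\mathcal C_i$ be the span of rows $i,\dots,l$ of $T$, with $\mathcal C_{l+1}=\{0\}$, and put $\mu_s(1)=P_s=1-\mu_s(0)$. The words consistent with $U_1^{i-1}$ form the set $X+\mathcal C_i$, so
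\begin{equation}\label{eq:post}
Q_i=\frac{\sum_{c\in\mathcal C_{i+1}}\prod_s\mu_s(\nu_s\oplus c_s)}{\sum_{c\in\mathcal C_{i}}\prod_s\mu_s(\nu_s\oplus c_s)} .
\end{equation}
Thus $Q_i$ is a function of the independent pairs $\xi_s=(P_s,\nu_s)$. The variable $P$ of $W_i'$ is $\min(Q_i,1-Q_i)$, so its law depends only on the laws of the $P_s$. We may therefore identify any channel with the symmetric channel that draws $(P,\nu)$ independently of its input $x$ and outputs $(P,x\oplus\nu)$.

\subsection{Multi-kernel construction}
Let $T_1,T_2,\dots$ be kernels of sizes $l_1,l_2,\dots$, and put
\[
G_N=T_1\otimes\dots\otimes T_m,\qquad N=l_1\cdots l_m .
\]
We apply $G_N$ to independent channels $W_1,\dots,W_N$ of average capacity $\bar I$. Rows and columns are indexed by digit strings in $\prod_k[1:l_k]$, in lexicographic order. The synthetic channels are denoted by $W^{(N)}_b$. A code sends information on a set of indices $b$, freezes the other bits, and is decoded by successive cancellation.

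The synthetic channels can be computed on a tree. A node $(b_1,\dots,b_k)$ at level $k$ carries $l_{k+1}\cdots l_m$ channels, indexed by the remaining digits, and the root carries $W_1,\dots,W_N$. At a node of level $k-1$, we group the channels whose indices differ only in digit $k$. We apply $T_k$ to each group and hand the $i$-th synthetic channel of each group to the $i$-th child.

The leaf $b$ then carries $W_b^{(N)}$. Indeed, write $G_N=T_1\otimes G'$. The encoder applies $G'$ to each of $l_1$ consecutive blocks of $U$, and then applies $T_1$ across the encoded blocks, position by position. Once the first $i-1$ blocks are known, the bits of the $i$-th encoded block are seen through independent channels, namely those handed to the $i$-th child. The claim follows by induction.

Let $B_1,B_2,\dots$ be independent, with $B_k$ uniform on $[1:l_k]$, and let $\F_k=\sigma(B_1,\dots,B_k)$. We denote by $I_m$ the capacity of the leaf $(B_1,\dots,B_m)$. If all $W_s$ equal $W$, each node carries copies of a single channel, and $(I_m)_m$ is a bounded martingale by \eqref{eq:cons}.

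\begin{definition}
The sequence $(T_k)$ \emph{polarizes} $W$ if, when all channels equal $W$, the limit $I_\infty$ of this martingale lies in $\{0,1\}$ almost surely.
\end{definition}

For general channels we measure polarization by $\E[I_m(1-I_m)]$. For $0<\epsilon\le\frac12$ we have $|\one\{x\ge1-\epsilon\}-x|\le x(1-x)/\epsilon$ on $[0,1]$, and hence
\begin{equation}\label{eq:frac}
\big|\Prob(I_m\ge1-\epsilon)-\E I_m\big|\le\E[I_m(1-I_m)]/\epsilon .
\end{equation}
Here $\E I_m=\bar I$. The same inequality holds for $1-I_m$.

\section{Polarization for arbitrary kernels}
In this section, we prove the rank criterion. We begin with the finite-length bound and then turn to the converse.

\subsection{Definitions}
\begin{definition}
The \emph{rank distance} of a kernel $T$ is
\[
\rho(T)=\min\{\rank(T-T_0):\ T_0\text{ is a trivial kernel}\}.
\]
For a sequence of kernels, $\Theta_m=\sum_{k=1}^m\rho(T_k)/l_k$.
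\end{definition}

The link between $\rho$ and the channels goes through erasure patterns. For any square binary matrix $T$ and any set $A$ of columns, let $K_T(A)$ be the set of all $i$ such that some combination of the columns in $A$ has its last non-zero entry in row $i$. Equivalently, row $i$ restricted to $A$ is not in the span of the later rows restricted to $A$. The map $K=K_T$ is increasing, and $|K(A)|$ is the rank of the columns in $A$.

If $T$ is a kernel, then $|K(A)|=|A|$. The bit $U_i$ is determined by $(X_A,U_1^{i-1})$ if $i\in K(A)$, and is independent of this pair otherwise. Let $\bA$ be a uniformly random subset of $[1:l]$, put $f_i(A)=\one\{i\in K(A)\}$, and define
\begin{align*}
w_i(T)&=\E f_i(\bA)-\tfrac12,\\
d_i(T)&=\min_{s}\ \Prob\big(f_i(\bA)\ne\one\{s\in\bA\}\big).
\end{align*}
Thus $d_i$ measures how far the $i$-th synthetic channel is from following a single input. Conditioning on whether $s\in\bA$ gives
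\begin{equation}\label{eq:infl}
\Prob\big(f_i(\bA)\ne\one\{s\in\bA\}\big)=(1-\iota_{is})/2,
\end{equation}
where $\iota_{is}=\E[f_i(\bA\cup\{s\})-f_i(\bA\setminus\{s\})]\ge0$. From this and $|K(A)|=|A|$ we get
\begin{equation}\label{eq:wd}
\sum_i\iota_{is}=1,\qquad \sum_iw_i=0,\qquad |w_i|\le d_i\le\tfrac12 .
\end{equation}

\subsection{Proof of polarization}
We need two facts about a single kernel. They are proved in Appendices \ref{app:rank} and \ref{app:drift}.

\begin{lemma}\label{lem:rank}
Every kernel satisfies $\rho(T)\le32\sum_i d_i(T)$.
\end{lemma}

\begin{lemma}\label{lem:drift}
For any kernel and any independent channels, put $x_s=I(W_s)$ and $y_i=I(W_i')$. Then
\begin{align}
\sum_i y_i(1-y_i)&\le\sum_s x_s(1-x_s),\label{eq:energy}\\
\sum_i d_i\,y_i(1-y_i)&\le64\sum_i w_i\,y_i .\label{eq:drift}
\end{align}
\end{lemma}

The vector $w$ in \eqref{eq:drift} depends only on the kernel. Hence the contributions of the different groups at a node add up, however different their channels are.

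Let $J_k$ and $V_k$ be the averages of $I(W)$ and of $I(W)(1-I(W))$ over the channels $W$ at the node $(B_1,\dots,B_k)$. Put $w^{(k)}=w_{B_k}(T_k)$, $d^{(k)}=d_{B_k}(T_k)$ and
\begin{equation}\label{eq:theta}
\theta=\sum_{k=1}^m\E d^{(k)}\ \ge\ \Theta_m/32,
\end{equation}
where the inequality is Lemma~\ref{lem:rank}. For use in Section IV, the next lemma allows the channels of each node to be degraded before the next kernel is applied. In that case $J_k$ and $V_k$ are computed before the degradation at level $k$.

\begin{lemma}\label{lem:budget}
With or without such degradations,
\[
\sum_{k=1}^m\E[d^{(k)}V_k]\le64\sqrt{\theta/2}.
\]
\end{lemma}
\begin{proof}
Let $\tilde J_k\le J_k$ be the average capacity after the degradation. By \eqref{eq:cons}, $\Delta_k=J_k-\tilde J_{k-1}$ has mean zero given $\F_{k-1}$. Therefore
\begin{align*}
\E\Delta_k^2&=\E(1-J_k)^2-\E(1-\tilde J_{k-1})^2\\
&\le\E(1-J_k)^2-\E(1-J_{k-1})^2,
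\end{align*}
and $\sum_k\E\Delta_k^2\le1$. Averaging \eqref{eq:drift} over all groups at level $k-1$ gives
\[
\E[d^{(k)}V_k]\le64\,\E[w^{(k)}J_k]=64\,\E[w^{(k)}\Delta_k],
\]
since $w^{(k)}$ is centered and independent of $\F_{k-1}$. By \eqref{eq:wd}, $\sum_k\E(w^{(k)})^2\le\theta/2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Let $T_1,\dots,T_m$ be any binary kernels with $\Theta_m>0$.
\begin{enumerate}
\item For all independent binary-input channels $W_1,\dots,W_N$,
\begin{equation}\label{eq:main}
\E[I_m(1-I_m)]\le\frac{257}{\sqrt{\Theta_m}} .
\end{equation}
\item If the channels are identical, then $\E\sqrt{I_m(1-I_m)}\le e^{-c\Theta_m}$, where $c>0$ is an absolute constant.
\end{enumerate}
In particular, if $\sum_k\rho(T_k)/l_k=\infty$, then for each $0<\epsilon\le\frac12$ both $\Prob(I_m\ge1-\epsilon)-\bar I$ and $\Prob(I_m\le\epsilon)-(1-\bar I)$ tend to zero, uniformly over the channels.
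\end{theorem}
\begin{proof}
1) By \eqref{eq:energy}, $V_k\ge\E[V_m|\F_k]$ for $k\le m$. With $D=\sum_kd^{(k)}$, Lemma~\ref{lem:budget} thus gives $\E[DV_m]\le64\sqrt{\theta/2}$. The terms of $D$ are independent and lie in $[0,\frac12]$, so $\Var D\le\theta/2$. Since $V_m\in[0,\frac14]$, we have $\Var V_m\le1/64$. Consequently,
\begin{align*}
\theta\,\E V_m&=\E[DV_m]-\operatorname{Cov}(D,V_m)\\
&\le(64+\tfrac18)\sqrt{\theta/2}.
\end{align*}
As $V_m=I_m(1-I_m)$, the bound \eqref{eq:main} follows from \eqref{eq:theta}. The last assertion of the theorem then follows from \eqref{eq:frac}.

2) Consider one kernel whose inputs all have capacity $x\in(0,1)$, and put $u_i=|y_i-x|/(x(1-x))$. We have $y_i(1-y_i)\ge x(1-x)-|y_i-x|$ and, by \eqref{eq:wd}, $\sum_iw_iy_i\le\sum_id_i|y_i-x|$. So \eqref{eq:drift} gives
\begin{equation}\label{eq:avg}
\sum_id_iu_i\ge\frac1{65}\sum_id_i .
\end{equation}
Let $\psi(x)=\sqrt{x(1-x)}$ and $\omega(u)=u^2/(8+4u)$. With $a=x(1-y_i)$ and $b=y_i(1-x)$, we have $a-b=x-y_i$ and $a+b\le(2+u_i)x(1-x)$. Hence
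\begin{multline*}
\psi(x)+\psi'(x)(y_i-x)-\psi(y_i)=\frac{(\sqrt a-\sqrt b)^2}{2\psi(x)}\\
\ge\frac{(a-b)^2}{4\psi(x)(a+b)}\ge\psi(x)\,\omega(u_i).
\end{multline*}
The function $\omega$ is convex and increasing on $[0,\infty)$. By Jensen's inequality, \eqref{eq:avg} and Lemma~\ref{lem:rank}, $\sum_i\omega(u_i)\ge\sum_id_i\omega(u_i)\ge c\rho(T)$ with $c=\omega(1/65)/32$. Averaging over $i$ and using \eqref{eq:cons}, we obtain
\[
\frac1l\sum_i\psi(y_i)\le\Big(1-\frac{c\rho(T)}{l}\Big)\psi(x).
\]
This also holds for $x\in\{0,1\}$, and it remains to iterate over the levels.
\end{proof}

Inequality \eqref{eq:avg} is an averaged form of the hypothesis of \cite[Theorem 1]{bbgl}, with $\alpha=\beta=1$ and a constant factor. It holds for every kernel, and so it need not be assumed.

\subsection{Necessity of the criterion}
\begin{lemma}\label{lem:l1}
If all inputs of a kernel $T$ equal $W$, then $\sum_i|I(W_i')-I(W)|\le2\rho(T)$.
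\end{lemma}
\begin{proof}
Write $T=T_0+R$ with $T_0$ trivial and $\rank R=\rho(T)$. Put $S=UR$, so that $H(S)=\rho(T)$, and put $\tilde U=XT_0^{-1}=U+ST_0^{-1}$. Given $S$, the vectors $U$ and $\tilde U$ differ by a constant. We may thus define
\[
c_i=H(U_i|U_1^{i-1},Y,S)=H(\tilde U_i|\tilde U_1^{i-1},Y,S).
\]
The numbers $H(U_i|U_1^{i-1},Y)-c_i$ are non-negative, and their sum is $I(U;S|Y)\le\rho(T)$. The same holds for $\tilde U$. Since $T_0$ is trivial, after reordering $X$ the prefixes $\tilde U_1^i$ and $X_1^i$ determine each other for all $i$. So $H(\tilde U_i|\tilde U_1^{i-1},Y)=1-I(W)$, and the triangle inequality gives the result.
\end{proof}

An \emph{ordered family} is a family $(W^t)_{0\le t\le1}$ such that $I(W^t)=t$ and $W^s$ is a degradation of $W^t$ for $s<t$. The erasure, binary symmetric and binary-input Gaussian channels are three examples.

\begin{theorem}\label{th:converse}
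Suppose that $\sum_k\rho(T_k)/l_k<\infty$. For every ordered family, the set $\mathcal Z$ of all $t$ such that $(T_k)$ polarizes $W^t$ is closed and has Lebesgue measure zero.
\end{theorem}
\begin{proof}
Let $r_m=\sum_{k>m}\rho(T_k)/l_k$. By Lemma~\ref{lem:l1}, $\E[\,|I_\infty-I_m|\mid\F_m]\le2r_m$. If $I_\infty\in\{0,1\}$ almost surely, the left side equals $2I_m(1-I_m)$. Let $g_b(t)$ be the capacity at the node $b$ when the channel is $W^t$. Every node has positive probability, so $t\in\mathcal Z$ implies
\begin{equation}\label{eq:allnodes}
g_b(t)(1-g_b(t))\le r_m
\end{equation}
for all $m$ and all nodes $b$ of level $m$. The reverse implication holds because $r_m\to0$.

The $N$ functions $g_b$ of level $m$ are non-decreasing and sum to $Nt$. Hence they are Lipschitz, and $\mathcal Z$ is closed. By \eqref{eq:allnodes}, $\mathcal Z$ is contained in the union of the two intervals $\{g_b\le2r_m\}$ and $\{g_b\ge1-2r_m\}$. On each of them $g_b$ increases by at most $2r_m$. The measure of $\mathcal Z$ is therefore
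\[
\frac1N\sum_b\int_{\mathcal Z}g_b'(t)\,dt\le4r_m,
\]
and we let $m\to\infty$.
\end{proof}

\subsection{Examples of kernel sequences}
If the sizes are bounded, the series diverges exactly when infinitely many kernels are non-trivial. This covers the two kernels treated in \cite{bbgl}. It also covers the block-diagonal kernel $\operatorname{diag}(F,1)$, which violates the hypothesis of \cite{bbgl} because its third synthetic channel equals its third input.

A non-trivial kernel has $\rho\ge1$. So any non-trivial kernels with $\sum_k1/l_k=\infty$ polarize all sequences of channels. No weaker condition on the sizes is enough. The parity kernel, given by $X_1=U_1\oplus\dots\oplus U_l$ and $X_s=U_s$ for $s\ge2$, has $\rho=1$ in every size. Parity kernels of sizes $k+1$ therefore polarize every channel, whereas those of sizes $(k+1)^2$ polarize almost no erasure channel.

On the other hand, the sizes may grow arbitrarily fast if $\rho(T_k)/l_k$ is bounded below, and this is typical. At most $l!\,2^{l(l-1)/2}2^{2rl}$ matrices are within rank $r$ of a trivial kernel, while there are more than $2^{l^2-2}$ kernels. Thus $\rho(T)\ge l/5$ for all but a vanishing fraction of kernels as $l\to\infty$.

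\section{Rate of convergence for arbitrary kernels}
A coding theorem requires the good synthetic channels to have error probability much smaller than $1/N$. The usual argument \cite{rate,ksu,bbgl} bounds Bhattacharyya parameters with a factor exponential in the kernel size, which gives no estimate uniform in the sizes. Instead, we add noise at some levels of the tree. We show that this costs little capacity, and that each removal of the noise raises the error probability to a power larger than one.

\subsection{Definitions}
Let $p^{\star n}=(1-(1-2p)^n)/2$ be the crossover probability of a cascade of $n$ binary symmetric channels $\mathrm{BSC}(p)$. By subadditivity of entropy, $h_2(p^{\star n})\le nh_2(p)$. The following lemma is derived from hypercontractivity in Appendix~\ref{app:boost}.

\begin{lemma}\label{lem:boost}
Let $q>2$, let $0<\delta\le\frac12$, and let $n\ge(q-1)\delta^{2/q-1}$ be an integer. Fix a kernel of any size $l$, an index $i$, and $p_1,\dots,p_l\in[\delta,\frac12]$. Let $\pi$ and $\tilde\pi$ be the values of $P_e(W_i')$ for the inputs $\mathrm{BSC}(p_s)$ and $\mathrm{BSC}(p_s^{\star n})$, respectively. Then $\pi\le(4\tilde\pi)^{q/2}$.
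\end{lemma}

\subsection{Bound on the rate of convergence}
\begin{theorem}\label{th:rate}
For every $0<\beta<\frac12$ and $\epsilon>0$ there is a number $\Theta^*$, depending only on $\beta$ and $\epsilon$, with the following property. For any binary kernels with $\Theta_m\ge\Theta^*$ and any independent binary-input channels, at least $(\bar I-\epsilon)N$ indices $b$ satisfy
\begin{equation}\label{eq:rate}
P_e\big(W^{(N)}_b\big)\le2^{-2^{\Theta_m^\beta}} .
\end{equation}
\end{theorem}
\begin{proof}
Fix $\gamma>\beta$ and $\eta>0$ with $\gamma+\eta<\frac12$. By \eqref{eq:theta} we may assume that $\theta$ is large. All estimates below refer to $\theta\to\infty$ and depend only on $\gamma$ and $\eta$. Put $t=\lfloor\theta^\gamma\rfloor$ and $n=\lceil\theta^\eta\rceil$. Since $\E d^{(k)}\le\frac12$, we can choose $0=m_0<m_1<\dots<m_t=m$ such that each sum
\[
D_j=\sum_{m_{j-1}<k\le m_j}d^{(k)}
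\]
has mean at least $\theta/t-\frac12\ge\theta/(2t)$.

\emph{Adding noise.} At each of the levels $m_1,\dots,m_{t-1}$ in turn, replace every channel $W$ by $\mathrm{BSC}(p^{\star n})$, where $p=\max(P_e(W),1/\theta)$. In the symmetric form of Section II, a hard decision turns $W$ into $\mathrm{BSC}(P_e(W))$. So both $\mathrm{BSC}(p)$ and $\mathrm{BSC}(p^{\star n})$ are degradations of $W$. Write $x=I(W)$. The capacity lost in the replacement is at most $x$. By \eqref{eq:basic} and \eqref{eq:h2}, it is also at most $nh_2(p)\le n(1-x+2/\theta)\log\theta$. It is therefore at most
\begin{equation}\label{eq:loss}
2n\big(x(1-x)+1/\theta\big)\log\theta .
\end{equation}

Let $V_k$ refer to this modified tree. For $m_{j-1}<k\le m_j$, inequality \eqref{eq:energy} gives $V_k\ge\E[V_{m_j}|\F_k]$. Lemma~\ref{lem:budget} then yields
\[
\sum_{j=1}^t\E[D_jV_{m_j}]\le64\sqrt{\theta/2}.
\]
The Chernoff bound for independent variables in $[0,1]$ gives $\Prob(D_j<\theta/(4t))\le e^{-\theta/(16t)}$. Hence
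\[
\sum_{j=1}^t\E V_{m_j}\le\frac{256\,t}{\sqrt{2\theta}}+te^{-\theta/(16t)}=O(\theta^{\gamma-1/2}).
\]
By \eqref{eq:loss}, all the replacements together lower the average capacity by $O(\theta^{\gamma+\eta-1/2}\log\theta)=o(1)$. We also have $\E V_m=o(1)$. Let $\epsilon_0=4^{-2(1+\eta)/\eta}$. By \eqref{eq:frac} and \eqref{eq:basic}, a fraction at least $\bar I-o(1)$ of the leaves of the modified tree have error probability at most $\epsilon_0$.

\emph{Removing the noise.} Fix such a leaf. Let $\pi_j$ be its error probability when only the first $j$ rounds of replacements are made. Thus $\pi_{t-1}\le\epsilon_0$, and $\pi_0$ is the quantity to be bounded.

The trees that define $\pi_{j-1}$ and $\pi_j$ agree until the replacement at level $m_j$, and neither has a later replacement. In both, the leaf is a synthetic channel of the single kernel $T_{m_j+1}\otimes\dots\otimes T_m$, applied to the channels of its ancestor at level $m_j$. In the first tree these channels can be degraded to $\mathrm{BSC}(p_s)$, and in the second they are $\mathrm{BSC}(p_s^{\star n})$.

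We apply Lemma~\ref{lem:boost} with $\delta=1/\theta$ and $q=2+2\eta$. Its hypothesis holds for large $\theta$, because $1-2/q=\eta/(1+\eta)<\eta$. We obtain $\pi_{j-1}\le(4\pi_j)^{1+\eta}$, which is at most $\pi_j^{1+\eta/2}$ when $\pi_j\le\epsilon_0$. By downward induction on $j$,
\[
\pi_0\le2^{-(1+\eta/2)^{t-1}} .
\]
Finally, $t\ge\lfloor(\Theta_m/32)^\gamma\rfloor$ and $\gamma>\beta$, so \eqref{eq:rate} holds when $\Theta_m$ is large enough.
\end{proof}

\begin{corollary}
Suppose that $\Theta_m\ge(\log\log N)^{a}$ for some $a>2$ and all large $m$. Then, for any given independent binary-input channels, there are multi-kernel polar codes of rate at least $\bar I-o(1)$ whose average block error probability under successive cancellation decays faster than every power of $N$. The hypothesis holds for any non-trivial kernels with $l_k=O(k/\log^2k)$.
\end{corollary}
\begin{proof}
Take $1/a<\beta<\frac12$ and send information on the indices that satisfy \eqref{eq:rate}. With uniform frozen bits known to the decoder, the block error probability is at most the sum of the corresponding $P_e(W_b^{(N)})$. Some fixed choice of the frozen bits does at least as well. The first claim follows since $2^{\Theta_m^\beta}/\log N\to\infty$. In the case of the last claim, $\Theta_m=\Omega(\log^3m)$ and $\log\log N=O(\log m)$.
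\end{proof}

For identical channels and finitely many non-trivial kernels, the exponent in \cite{bbgl} gives a faster decay than \eqref{eq:rate}, and we do not improve it. For non-identical channels, however, the exponents $1/2$ in Theorems \ref{th:main} and \ref{th:rate} cannot be raised. The examples below use the layers of a product order, which are the extremal sets behind the antichain argument of \cite{at}.

\begin{proposition}
Let all kernels be non-trivial and of size at most $L$.
\begin{enumerate}
\item For each $m$ there are erasure channels with $\E[I_m(1-I_m)]\ge c_L/\sqrt{\Theta_m}$, where $c_L>0$ depends only on $L$.
\item One can choose erasure channels for each $m$ so that $\bar I\to\frac12$ and, for every $\beta>\frac12$, only $o(N)$ indices satisfy \eqref{eq:rate}.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $m/L\le\Theta_m\le m$. Adding a row of a kernel to an earlier row does not change the synthetic channels, and permuting columns only relabels the inputs. By Gaussian elimination from the last row upwards, we may thus assume that every $T_k$ is lower triangular. Row $b$ of $G_N$ is then supported on indices $z$ with $z\le b$ digit by digit. If this whole support is erased, the decoder learns nothing about $U_b$. Write $|z|=\sum_kz_k$. The variance of $|B|$ lies between $m/4$ and $mL^2$.

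1) By Chebyshev's inequality, some integer $r$ has $\Prob(|B|=r)=\Omega(1/(L\sqrt m))$. Give $W_z$ erasure probability $1$, $\frac12$ or $0$ according as $|z|<r$, $|z|=r$ or $|z|>r$. The remark on supports shows that $I(W_b^{(N)})\le I(W_b)$ for every $b$, and \eqref{eq:cons} forces equality. Hence $\E[I_m(1-I_m)]=\Prob(|B|=r)/4$.

2) Let $r=\E|B|$. Give $W_z$ erasure probability $1$ if $|z|<r$, and $1/m$ otherwise. Then $\bar I\to\frac12$ by the central limit theorem. With $h=\lceil\sqrt m\log m\rceil$, all but $o(N)$ indices satisfy $|b|\le r+h$. For such $b$, at most $(m+1)^h$ indices $z\le b$ have $|z|\ge r$. Therefore $P_e(W_b^{(N)})\ge\frac12m^{-(m+1)^h}$, and so $\log\log(1/P_e(W_b^{(N)}))=O(\sqrt m\log^2m)$.
\end{proof}

\appendices
\section{Rank distance: Proof of Lemma \ref{lem:rank}}\label{app:rank}
Put $d=\sum_id_i(T)$. We first show that $K$ is close to a permutation on every set, and then construct a trivial kernel close to $T$.

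\subsection{From random sets to all sets}
If $d_i<\frac14$, then \eqref{eq:infl} gives a column $s$ with $\iota_{is}>\frac12$. Since $\sum_i\iota_{is}=1$, different such rows give different columns. Permuting the columns changes neither $\rho(T)$ nor the $d_i$, so we may assume that the minimum defining $d_i$ is attained at $s=i$ for all these rows. For the other rows, the probability in \eqref{eq:infl} is at most $\frac12\le2d_i$. Define
\[
e(A)=|K(A)\setminus A|=|A\setminus K(A)| .
\]
Then $2\,\E e(\bA)=\sum_i\Prob(f_i(\bA)\ne\one\{i\in\bA\})\le2d$.

As $K$ is increasing, the first expression for $e$ gives $e(A\cap A')\le e(A)+e(A')$. The second gives $e(A\cup A')\le e(A)+e(A')$. We now use a self-correction argument in the spirit of \cite{blr}. Fix a set $C$, and let $\bA'$ agree with $\bA$ on $C$ and with the complement $\bA^c$ outside $C$. Then
\[
C=(\bA\cap\bA')\cup(\bA^c\cap(\bA')^c),
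\]
and each of the four sets on the right is uniformly distributed. Taking expectations, we find that
\begin{equation}\label{eq:uniform}
e(C)\le4d\quad\text{for every }C\subseteq[1:l].
\end{equation}

\subsection{Clearing the entries below the diagonal}
Build a set $S$ by scanning $i=1,\dots,l$ and inserting $i$ whenever $i\in K([1:i-1]\setminus S)$. Then $S\subseteq K(S^c)$, so $|S|\le e(S^c)\le4d$. Let $T'$ be $T$ with the columns in $S$ set to zero. For $i\notin S$ there are coefficients $c_{ij}$ such that the row $T'_i$ agrees with $\sum_{j>i}c_{ij}T'_j$ in its first $i-1$ entries.

We complete the part of $T'$ below the diagonal to a matrix $R$ of low rank, as in the theory of minimal rank completions \cite{woerdeman}. For $i=l,\dots,1$, define the row $R_i$ by
\[
R_i=T_i'\ \text{ if }i\in S,\qquad R_i=\sum_{j>i}c_{ij}R_j\ \text{ if }i\notin S.
\]
By downward induction, $R_i$ agrees with $T_i'$ in its first $i-1$ entries, and it lies in the span of the rows $T_j'$ with $j\in S$. Hence $\Lambda=T'-R$ is upper triangular, and
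\begin{equation}\label{eq:lambda}
\rank(T-\Lambda)\le2|S|\le8d .
\end{equation}

\subsection{Repairing the diagonal}
Let $O=\{i:\Lambda_{ii}=0\}$. Build $C\subseteq O$ by scanning $O$ in decreasing order and inserting $i$ whenever $i\notin K_\Lambda(C\cap[i+1:l])$. For $i\in O$, the first $i$ columns of $\Lambda$ vanish in rows $i,\dots,l$. So $i\in K_\Lambda(C)$ if and only if $i\in K_\Lambda(C\cap[i+1:l])$. It follows that
\[
C\cap K_\Lambda(C)=\emptyset,\qquad O\setminus C\subseteq K_\Lambda(C).
\]
Since $|K_\Lambda(C)|\le|C|$, the second relation gives $|O|\le2|C|$.

Consider the column vectors $Tv$, where $v$ is supported on $C$ and $(T-\Lambda)v=0$. By \eqref{eq:lambda}, they form a space of dimension at least $|C|-8d$. They are combinations of the columns in $C$ of $T$, and also of those of $\Lambda$. A space has as many distinct last non-zero positions as its dimension, so $|K_T(C)\setminus K_\Lambda(C)|\le8d$. The first relation and \eqref{eq:uniform} now give
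\[
|C|\le|C\setminus K_T(C)|+|K_T(C)\setminus K_\Lambda(C)|\le12d .
\]
Changing the zero diagonal entries of $\Lambda$ into ones is thus a correction of rank at most $24d$, and it produces a trivial kernel. With \eqref{eq:lambda}, we get $\rho(T)\le32d$. \hfill$\square$

\section{One step: Proof of Lemma \ref{lem:drift}}\label{app:drift}
\subsection{Preliminaries}
Let $\varphi(a)=\sqrt{\log(1/a)}$ for $0<a\le1$.

\begin{lemma}\label{lem:sqrt}
Let $Q$ be the posterior probability of the true value of a uniform bit given an observation, and let $y$ be the mutual information between the bit and the observation. Define $\hat Q$ and $\hat y$ in the same way for a second observation that determines the first. Then
\begin{align}
\E\big(\varphi(Q)-\varphi(\hat Q)\big)^2&\le2(\hat y-y),\label{eq:dist}\\
\Var\varphi(Q)&\ge y(1-y)/16.\label{eq:var}
\end{align}
\end{lemma}
\begin{proof}
We first show that the binary divergence satisfies
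\begin{equation}\label{eq:kl}
a\big(\varphi(a)-\varphi(b)\big)^2\le D(a\|b),\qquad 0<a,b\le1 .
\end{equation}
The case $b=1$ is clear. Both sides scale alike with the base of the logarithm, so we use natural logarithms here. Both vanish at $b=a$. The derivative of the right side in $b$ is $(b-a)/(b(1-b))$. That of the left side has absolute value
\[
\frac{a|\varphi(a)-\varphi(b)|}{b\,\varphi(b)}\le\frac{a|\ln(a/b)|}{b\ln(1/b)}\le\frac{|a-b|}{b(1-b)} .
\]
The last step holds because $a\mapsto a\ln(a/b)$ is convex and vanishes at $b$, so that its chord slope $a\ln(a/b)/(a-b)$ is largest at $a=1$. Integrating from $a$ to $b$ proves \eqref{eq:kl}.

Now condition on the second observation. Apply \eqref{eq:kl} to each of the two values of the bit, with $a$ and $b$ its posterior probabilities under the second and the first observation. A value with $a=0$ contributes nothing. The expected divergence between the two posteriors is $\hat y-y$, which gives \eqref{eq:dist}.

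Given $P=\min(Q,1-Q)$, the variable $Q$ equals $P$ with probability $P$, and $1-P$ otherwise. A variance is half the mean squared difference of two independent copies. Keeping only the outcomes in which exactly one copy has a wrong guess, we get
\[
\Var\varphi(Q)\ge\E\Big[P(1-P')\big(\varphi(P)-\varphi(1-P')\big)^2\Big],
\]
where $P'$ is an independent copy of $P$. In base $2$, we have $\varphi(P)\ge1$ and $\varphi(1-P')\le\sqrt{2P'}\le\frac12+P'$. The difference in the last display is therefore at least $\varphi(P)(1-2P')/2$. Hence
\[
\Var\varphi(Q)\ge\tfrac18\,\E[P\log(1/P)]\ \E(1-2P')^2 .
\]
By \eqref{eq:h2}, the two expectations are at least $(1-y)/2$ and $y$.
\end{proof}

For $A\subseteq[1:l]$, define
\begin{align*}
y_i^-(A)&=I(U_i;Y_A,U_1^{i-1}),\\
y_i^+(A)&=I(U_i;Y,X_A,U_1^{i-1}).
\end{align*}
These are the synthetic capacities when the inputs outside $A$ are made useless, and when the inputs in $A$ are made perfect. We have $y_i^-(A)\le y_i\le y_i^+(A)$. Moreover, $y_i^-(A)=0$ for $i\notin K(A)$ and $y_i^+(A)=1$ for $i\in K(A)$. So \eqref{eq:cons} gives
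\begin{align}
\sum_{i\in K(A)}y_i^-(A)&=\sum_{s\in A}x_s,\label{eq:minus}\\
\sum_{i\notin K(A)}(1-y_i^+(A))&=\sum_{s\notin A}(1-x_s).\label{eq:plus}
\end{align}

\subsection{Proof of \eqref{eq:energy}}
Relabel the inputs so that $x_1\ge\dots\ge x_l$. Let $\sigma(s)$ be the unique element of $K([1:s])\setminus K([1:s-1])$, so that $\sigma$ is a permutation. By \eqref{eq:minus}, all partial sums of the sequence $y_{\sigma(s)}-x_s$ are non-negative. Summation by parts gives
\[
\sum_s(y_{\sigma(s)}^2-x_s^2)\ge2\sum_sx_s(y_{\sigma(s)}-x_s)\ge0 .
\]
Together with \eqref{eq:cons}, this is \eqref{eq:energy}.

\subsection{Proof of \eqref{eq:drift}}
Define the non-negative numbers
\[
\Gamma_i(A)=\begin{cases}y_i-y_i^-(A),&i\in K(A),\\ y_i^+(A)-y_i,&i\notin K(A).\end{cases}
\]
By \eqref{eq:minus}, \eqref{eq:plus} and \eqref{eq:cons},
\begin{align*}
\E\sum_{i\in K(\bA)}\Gamma_i(\bA)&=\sum_iw_iy_i,\\
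\E\sum_{i\notin K(\bA)}\Gamma_i(\bA)&=-\sum_iw_i(1-y_i).
\end{align*}
Since $\sum_iw_i=0$, adding the two lines gives
\begin{equation}\label{eq:gamma}
\sum_i\E\Gamma_i(\bA)=2\sum_iw_iy_i .
\end{equation}

Fix $i$ and put $g=\varphi(Q_i)$. By \eqref{eq:post}, $g$ is a function of the independent variables $\xi_1,\dots,\xi_l$, and $\E g^2=1-y_i$ is finite. Its Hoeffding--Efron--Stein decomposition \cite{es} is an orthogonal sum $g=\sum_{S\subseteq[1:l]}g_S$ such that $\E[g|\xi_A]=\sum_{S\subseteq A}g_S$ for every $A$. In particular, every function of $\xi_A$ has squared $L^2$ distance at least $\sum_{S\not\subseteq A}\E g_S^2$ from $g$.

Apply \eqref{eq:post} to the modified inputs. The posterior probability of the true $U_i$ given $(Y_A,U_1^{i-1})$ is a function of $\xi_A$. The one given $(Y,X_A,U_1^{i-1})$ is a function of $\xi_{A^c}$. Thus \eqref{eq:dist} yields
\[
2\Gamma_i(A)\ge\begin{cases}\sum_{S\not\subseteq A}\E g_S^2,&f_i(A)=1,\\[2pt] \sum_{S\not\subseteq A^c}\E g_S^2,&f_i(A)=0.\end{cases}
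\]
In both cases, a set $S$ appears in the sum exactly when some $s\in S$ has $\one\{s\in A\}\ne f_i(A)$. For a non-empty $S$ and $A=\bA$, this has probability at least $d_i$. By \eqref{eq:var},
\[
2\,\E\Gamma_i(\bA)\ge d_i\Var g\ge d_i\,y_i(1-y_i)/16 .
\]
Summing over $i$ and using \eqref{eq:gamma} proves \eqref{eq:drift}. \hfill$\square$

\section{Removing noise: Proof of Lemma \ref{lem:boost}}\label{app:boost}
We use the following case of the general hypercontractivity theorem \cite[Ch.~10]{odonnell}. Let $\chi_1,\dots,\chi_l$ be independent two-valued variables of mean $0$ and variance $1$, each value having probability at least $\delta$. If $q>2$ and $0\le\lambda\le(q-1)^{-1/2}\delta^{1/2-1/q}$, then for all real $c_S$,
\begin{equation}\label{eq:hyper}
\Big\|\sum_Sc_S\lambda^{|S|}\prod_{s\in S}\chi_s\Big\|_q\le\Big(\sum_Sc_S^2\Big)^{1/2}.
\end{equation}
Our hypothesis on $n$ allows $\lambda=n^{-1/2}$.

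Let $Y=X\oplus\nu$ be the output of the channels $\mathrm{BSC}(p_s)$. Let $\nu'$ be the sum modulo $2$ of $n-1$ fresh independent copies of $\nu$, and put $\tilde\nu=\nu\oplus\nu'$. Then $\tilde Y=Y\oplus\nu'$ is an output of the channels $\mathrm{BSC}(p_s^{\star n})$. Define
\[
M=\E[(-1)^{U_i}|\tilde Y,U_1^{i-1}],\qquad g=1-(-1)^{U_i}M .
\]
Here $g$ is twice the posterior probability of the wrong value of $U_i$, so by \eqref{eq:post} it is a function of $\tilde\nu$. Since $M$ minimizes the mean squared error, $\E g^2=\E((-1)^{U_i}-M)^2\le4\tilde\pi$.

A decoder that sees $(Y,U_1^{i-1})$ can compute the average $\bar M$ of $M$ over $\nu'$ and decide by its sign. We have $(-1)^{U_i}\bar M=1-\E[g|\nu]$, so this decoder can fail only if $\E[g|\nu]\ge1$. Therefore
\begin{equation}\label{eq:markov}
\pi\le\big\|\E[g|\nu]\big\|_q^q .
\end{equation}

Let $\chi_s$ and $\tilde\chi_s$ be $(-1)^{\nu_s}$ and $(-1)^{\tilde\nu_s}$, normalized to mean $0$ and variance $1$. With $a_s=1-2p_s\in[0,1)$, we have $\E[\tilde\chi_s|\nu]=\lambda_s\chi_s$, where
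\[
\lambda_s^2=\frac{a_s^{2n-2}(1-a_s^2)}{1-a_s^{2n}}=\frac{a_s^{2n-2}}{1+a_s^2+\dots+a_s^{2n-2}}\le\frac1n .
\]
Expand $g=\sum_S\hat g_S\prod_{s\in S}\tilde\chi_s$, so that $\sum_S\hat g_S^2=\E g^2$. By independence of the coordinates, $\E[g|\nu]=\sum_S\hat g_S\prod_{s\in S}\lambda_s\chi_s$. Applying \eqref{eq:hyper} with $c_S=\hat g_S\prod_{s\in S}(\lambda_s/\lambda)$ gives
\[
\big\|\E[g|\nu]\big\|_q\le\|g\|_2\le(4\tilde\pi)^{1/2}.
\]
With \eqref{eq:markov}, this proves the lemma. \hfill$\square$

\end{document}
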